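# Optimal Hardness of Learning Monotone Circuits Without Hardness Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee (*Theory of Computing* 2009) proved that if one-way functions exist, then no polynomial-time algorithm learns polynomial-size monotone circuits to accuracy $1/2+1/n^{1/2-\varepsilon}$ under the uniform distribution, even with membership queries. Their proof combines slice functions, hardness amplification, and noise-stability bounds for recursive majority and tribes.

We give a short direct proof that needs none of these tools. It consists of one construction, based on paths in a random layered graph, and one second-moment calculation. The only result it quotes is that one-way functions yield pseudorandom functions. The same proof improves the accuracy bound to $1/2+\omega(\log n)/\sqrt n$. This is optimal up to the $\omega(1)$ factor and answers a question of Dachman-Soled et al.

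**Key words and phrases:** computational learning theory, monotone circuits, pseudorandom functions, lower bounds

## 1 Introduction

Every monotone Boolean function can be efficiently predicted slightly better than by guessing. It is natural to ask whether a learner can do better when the function also has a small monotone circuit. This paper gives an elementary proof that, if one-way functions exist, it essentially cannot.

### 1.1 Background and motivation

We consider learners that query an unknown function $f:\{0,1\}^n\to\{0,1\}$ and must then predict its value at a uniformly random point.

**Arbitrary monotone functions.** Blum, Burch, and Langford [2] showed that polynomially many queries do not suffice to learn monotone functions to accuracy $1/2+\omega(\log n)/\sqrt n$. O'Donnell and Wimmer [14] showed that accuracy $1/2+\Omega(\log n/\sqrt n)$ is attainable in polynomial time. The hard functions of [2] are random DNF formulas of super-polynomial size, so they say nothing about small circuits.

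**Small monotone circuits.** The main theorem of Dachman-Soled et al. [5, Theorems 1.1 and 2.8] states that if one-way functions exist, then for each $\varepsilon>0$ some class of polynomial-size monotone circuits is hard to learn to accuracy $1/2+1/n^{1/2-\varepsilon}$. The proof places a pseudorandom function on the middle slice of a cube, feeds many copies into recursive majorities, and feeds those into a tribes function. Its analysis draws on:

- a bound on expected bias in terms of noise stability [11, 13];
- a noise-stability estimate for recursive majority [13];
- a noise-stability estimate for tribes [12];
- a composition rule for noise stability [13];
- Berkowitz's theorem on monotone circuits for slice functions [1].

Section 4 of [5] takes a more direct route and is the work closest to ours. It makes a variant of the DNF of [2] pseudorandom, but reaches only accuracy $1/2+1/\mathrm{polylog}(n)$. Section 5 of [5] asks whether polynomial-size circuits can match the bound of [2].

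Later lower bounds for monotone classes include results for statistical queries [6, 7] and for learners with restricted hypotheses [3]. We know of no other proof of the main theorem of [5].

### 1.2 Our results and techniques: a direct construction suffices

**Theorem 1.1** (informal statement). *Assume that one-way functions exist. Then polynomial-size monotone circuits are hard to learn to accuracy $1/2+\omega(\log n)/\sqrt n$.*

The formal statement is Theorem 2.4. It implies the main theorem of [5], with a single class that works for every $\varepsilon$. It also implies their sharper Theorem 2.9. Figure 1 compares the bounds.

| Assumption | Hard functions | Accuracy bound | Source |
|---|---|---|---|
| none | super-polynomial-size monotone DNF | $\frac12+\frac{\omega(\log n)}{\sqrt n}$ | [2] |
| one-way functions | poly-size monotone circuits | $\frac12+\frac{1}{n^{1/2-\varepsilon}}$ | [5, Thm. 2.8] |
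| sub-exponentially hard one-way functions | poly-size monotone circuits | $\frac12+\frac{\mathrm{polylog}(n)}{\sqrt n}$ | [5, Thm. 2.9] |
| one-way functions | poly-size monotone circuits | $\frac12+\frac{\omega(\log n)}{\sqrt n}$ | Thm. 2.4 |

Figure 1: Accuracies that no polynomial-time membership query learner attains under the uniform distribution.

**Proof techniques.** From [2] we take the plan of selecting terms at random from a large pool, so that the label of a fresh input depends on selections the learner has not seen. From [5, Section 4] we take the idea of using a pool in which a typical input satisfies few terms, selecting pseudorandomly, and outputting 1 on atypical inputs.

The new ingredient is the pool: its terms are the paths of a sparse random graph. The graph makes the number of satisfied terms concentrated. It also delivers those terms to distinct vertices, where a monotone circuit can read off their names.

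Two standard devices complete the circuit. One is double-rail logic, in which a bit and its complement travel on separate wires [9]; Berkowitz's theorem [1] rests on the same principle. The other is to output 0 when no term is satisfied, an arbitrary value when exactly one is, and 1 when several are. This rule appears in lower bounds for monotonicity testing, for example [4].

### 1.3 Preliminaries

Logarithms are to base 2.

**Learning.** We use the definition of [5]. A *learner* $L$ is a probabilistic polynomial-time algorithm that receives $1^n$ and an oracle for $f$, and outputs a circuit $h$. A class $\mathcal C$ is an indexed family of functions for each input length, and a random member is drawn by choosing a uniform index. The class is *hard to learn to accuracy* $1/2+\gamma(n)$ if every learner satisfies

$$\Pr_{f\in\mathcal C,\ x\in\{0,1\}^n}\big[L^f(1^n)\to h;\ h(x)=f(x)\big]<\frac12+\gamma(n)$$

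for all sufficiently large $n$.

**Circuit complexity.** A *monotone circuit* has only AND and OR gates. For convenience we allow the constants 0 and 1 as inputs. By De Morgan's laws, the negations in any Boolean circuit can be moved to its inputs at the cost of doubling its size.

**Pseudorandom functions.** The following is the only outside result used in the proof.

**Proposition 1.2** ([8, 10]). *If one-way functions exist, then there are functions $F_\kappa:\{0,1\}^n\to\{0,1\}^n$, indexed by keys $\kappa\in\{0,1\}^n$, such that $F_\kappa(z)$ is computable from $\kappa$ and $z$ in polynomial time, and every probabilistic polynomial-time oracle algorithm $D$ satisfies*

$$\Big|\Pr_\kappa[D^{F_\kappa}(1^n)=1]-\Pr_F[D^{F}(1^n)=1]\Big|\le n^{-\omega(1)}.$$

*Here $\kappa$ is uniform and $F:\{0,1\}^n\to\{0,1\}^n$ is a uniformly random function.*

## 2 Lower bounds via paths in a random graph

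Section 2.1 explains the idea. Section 2.2 defines the hard functions and gives their circuits. Section 2.3 proves hardness when terms are selected truly at random, and Section 2.4 passes to pseudorandom selection.

### 2.1 Idea

Take a layered graph in which each vertex has two random successors, and label its vertices with variables. Each path of length $t$ defines a monotone term, the AND of the variables it visits. From $m$ starting vertices we get $m2^t$ paths, which is super-polynomially many once $t=\omega(\log n)$.

On a random input, each step doubles the number of satisfied paths and then kills about half of them. So about $m$ paths survive to the end. If each path is selected with probability about $(\ln 2)/m$, then the event that some survivor is selected is nearly a fair coin toss.

If the layers are much wider than $m^2$, the survivors are unlikely ever to meet. Each then arrives alone at its last vertex. Its $j$-th step can be recovered by asking a reachability question, and reachability has small monotone circuits.

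### 2.2 Construction

There are two parameters, a length $t$ and a block size $s$. We require that $s$ be a power of two, that $2\le t\le s$, and that $st\le n$. Fix disjoint blocks $B_1,\dots,B_t$ of $s$ input variables each.

Let $m$ be the least integer with $(1-1/s)^m\le 1/2$, and note that $1\le m\le s$. Consecutive powers of $1-1/s$ differ by at most $1/s$, so every integer $N\ge0$ satisfies

$$\Big|\Big(1-\frac1s\Big)^N-\frac12\Big|\le\frac{|N-m|+1}{s}. \tag{2.1}$$

**The graph.** The random directed multigraph $\Gamma$ has layers $V_0,\dots,V_t$.

- Layer $V_0$ has $m$ vertices. For $j\ge1$, layer $V_j$ has $s^3$ vertices. Each is labeled by a variable of $B_j$, in a fixed way that uses every variable $s^2$ times.
- Each vertex of $V_{j-1}$ has two outgoing edges, a *0-edge* and a *1-edge*. Their heads are uniform in $V_j$, and all heads are chosen independently.

All paths start in $V_0$. The *word* of a path is the sequence of bits on its edges. A path is *open* on input $x$ if every variable labeling one of its vertices equals 1. For $v\in V_t$, let $W_v(x)\subseteq\{0,1\}^t$ be the set of words of the open paths that end at $v$.

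**The function.** Given $g:V_t\times\{0,1\}^t\to\{0,1\}$, define

$$f_{\Gamma,g}(x)=\bigvee_{v\in V_t}f_v(x),\qquad\text{where}\qquad
f_v(x)=\begin{cases}0&\text{if }W_v(x)=\emptyset,\\ g(v,w)&\text{if }W_v(x)=\{w\},\\ 1&\text{if }|W_v(x)|\ge2.\end{cases}$$

**Lemma 2.1.** *The following hold for every $\Gamma$ and $g$.*

*(a) Given $\Gamma$, $x$, and an oracle for $g$, one can compute $f_{\Gamma,g}(x)$ in $\mathrm{poly}(n)$ time.*

*(b) If $g$ has a Boolean circuit of size $S$, then $f_{\Gamma,g}$ has a monotone circuit of size $\mathrm{poly}(n,S)$.*

*Proof.* Since $|V_t|\le n^3$, it suffices to treat a single $f_v$. For $1\le j\le t$ and $b\in\{0,1\}$, let $y_{j,b}$ indicate that some $w\in W_v(x)$ has $w_j=b$.

To compute $y_{j,b}$, delete the $(1-b)$-edges entering $V_j$. In the remaining graph, put $r_u=1$ for $u\in V_0$, and for every other vertex $u$ put

$$r_u=(\text{the variable labeling }u)\wedge\bigvee_{u'\to u}r_{u'},$$

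where an empty OR is 0. Then $r_u$ indicates that some remaining open path ends at $u$, so $y_{j,b}=r_v$. Thus the $y_{j,b}$ can be computed in polynomial time and by polynomial-size monotone circuits. They distinguish the three cases in the definition of $f_v$:

- $W_v(x)=\emptyset$ if and only if $y_{1,0}\vee y_{1,1}=0$.
- $|W_v(x)|\ge2$ if and only if $y_{j,0}\wedge y_{j,1}=1$ for some $j$.
- If $W_v(x)=\{w\}$, then $y_{j,1}=w_j$ and $y_{j,0}=\neg w_j$ for all $j$.

This proves (a). For (b), take a circuit for $w\mapsto g(v,w)$ with negations only at the inputs. Replace each input $w_j$ by $y_{j,1}$ and each input $\neg w_j$ by $y_{j,0}$. The resulting monotone circuit $G$ outputs $g(v,w)$ whenever $W_v(x)=\{w\}$. Hence, on every input,

$$f_v=(y_{1,0}\vee y_{1,1})\wedge\Big(G\vee\bigvee_{j=1}^t(y_{j,0}\wedge y_{j,1})\Big).\qquad\square$$

### 2.3 Information-theoretic lower bound

Let $x$ be uniform and independent of $\Gamma$. Let $R_j\subseteq V_j$ be the set of vertices at which an open path ends, and put $N_j=|R_j|$, so that $N_0=m$. Let $K_j$ count the *collisions* in layer $j$, meaning the unordered pairs of edges that leave $R_{j-1}$ and have the same head. Put $K=K_1+\dots+K_t$.

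The next lemma is the usual second-moment calculation for a critical branching process, with small corrections for shared variables and collisions.

**Lemma 2.2.** *We have $\mathrm E[K]\le 12t/s$ and $\mathrm E|N_t-m|\le5\sqrt{ts}$.*

*Proof.* Let $Z_j$ count the edges leaving $R_{j-1}$ whose head is labeled by a variable equal to 1. A vertex hit by $d\ge1$ of these edges contributes $d$ to $Z_j$, one to $N_j$, and $\binom d2\ge d-1$ to $K_j$. Therefore

$$Z_j-K_j\le N_j\le Z_j. \tag{2.2}$$

Condition on the variables in $B_1,\dots,B_{j-1}$ and on the edges entering $V_1,\dots,V_{j-1}$. This fixes $R_{j-1}$. The $2N_{j-1}$ edges leaving it pick independent uniform variables of $B_j$, and the values of those variables are still uniform. So each edge is counted in $Z_j$ with probability $1/2$. Two distinct edges pick the same variable with probability $1/s$, so both are counted with probability

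$$\frac1s\cdot\frac12+\Big(1-\frac1s\Big)\frac14=\frac14\Big(1+\frac1s\Big).$$

Summing over edges and over ordered pairs of edges, and then removing the conditioning, gives

$$\mathrm E[Z_j]=\mathrm E[N_{j-1}],\qquad \mathrm E[Z_j^2]\le \mathrm E[N_{j-1}]+\Big(1+\frac1s\Big)\mathrm E[N_{j-1}^2]. \tag{2.3}$$

Since $N_j\le Z_j$, induction yields $\mathrm E[N_j]\le m$ and $\mathrm E[N_j^2]\le(1+1/s)^j(m^2+jm)$. Because $t\le s$, we have $(1+1/s)^t\le e^{t/s}\le1+2t/s\le 3$. Together with $m\le s$, this gives

$$\mathrm E[N_j^2]\le m^2+5ts\le6s^2\qquad(0\le j\le t). \tag{2.4}$$

Two edges share a head with probability $1/s^3$, so $\mathrm E[K_j]\le2\,\mathrm E[N_{j-1}^2]/s^3\le12/s$. This proves the first claim.

By (2.2) and (2.3), $\mathrm E[N_t]\ge m-\mathrm E[K]\ge m-12t/s$. Hence, by (2.4),

$$\mathrm E[(N_t-m)^2]=\big(\mathrm E[N_t^2]-m^2\big)+2m\big(m-\mathrm E[N_t]\big)\le5ts+24t\le17ts.$$

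The second claim follows from the Cauchy–Schwarz inequality. $\square$

We now prove hardness even for a learner that knows the graph and queries $g$ directly.

**Lemma 2.3.** *Let the values of $g$ be independent of each other and of $\Gamma$, each equal to 1 with probability $1/s$. Let $A$ be a randomized algorithm that receives $\Gamma$, makes at most $q$ queries to $g$, and outputs a hypothesis $h$. Then, for an independent uniform $x$,*

$$\Pr[h(x)=f_{\Gamma,g}(x)]\le\frac12+18\sqrt{\frac ts}+\frac{qs}{2^{t}}.$$

*Proof.* Call a pair $(v,w)$ *active* if $w\in W_v(x)$. Let $\mathsf{Bad}$ be the event that $K\ge1$ or that $A$ queries an active pair.

Fixing $\Gamma$, $g$, and the coins of $A$ determines the queries and leaves $x$ uniform. A path is determined by its first vertex and its word, so a queried pair corresponds to at most $m\le s$ paths. Each of them carries $t$ distinct variables, one from each block, and is therefore open with probability $2^{-t}$. A union bound, Markov's inequality, and Lemma 2.2 give

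$$\Pr[\mathsf{Bad}]\le\frac{12t}{s}+\frac{qs}{2^t}.$$

Now condition instead on $\Gamma$, $x$, the coins of $A$, and the answers to its queries. This determines $h(x)$, $N_t$, and whether $\mathsf{Bad}$ occurs. The unqueried values of $g$ keep their original product distribution.

Suppose that $\mathsf{Bad}$ does not occur. Since $K=0$, each vertex of $R_j$ has exactly one incoming edge from $R_{j-1}$. So exactly one open path ends at each vertex of $R_t$. Thus there are exactly $N_t$ active pairs, and $f_{\Gamma,g}(x)$ is the OR of their $g$-values. None of them was queried, so $f_{\Gamma,g}(x)=0$ with conditional probability $(1-1/s)^{N_t}$. By (2.1), the fixed bit $h(x)$ is correct with conditional probability at most $1/2+(|N_t-m|+1)/s$.

Averaging and applying Lemma 2.2, we obtain

$$\Pr[h(x)=f_{\Gamma,g}(x)]\le\frac12+5\sqrt{\frac ts}+\frac1s+\frac{12t}{s}+\frac{qs}{2^t}.$$

The lemma follows because $1/s\le t/s\le\sqrt{t/s}$. $\square$

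### 2.4 Computational lower bound

It remains to make $g$ pseudorandom. The reduction is the standard one, also used in [5, Corollary 2.3].

**Theorem 2.4.** *Assume that one-way functions exist. Let $a(n)=\omega(\log n)$ be an integer-valued function computable in $\mathrm{poly}(n)$ time. Then some class $\mathcal C$ of $\mathrm{poly}(n)$-size monotone circuits is hard to learn to accuracy $1/2+a(n)/\sqrt n$.*

*In particular, the class obtained for $a(n)=\lceil\log n\rceil^2$ is hard to learn to accuracy $1/2+1/n^{1/2-\varepsilon}$ for every constant $\varepsilon>0$.*

*Proof.* Take $n$ large. Put $t=\lfloor\min\{a(n),\sqrt n\}/26\rfloor$, and let $s$ be the largest power of two with $st\le n$. Then $t=\omega(\log n)$ and $s>n/(2t)\ge t$, so the construction applies. Moreover,

$$18\sqrt{\frac ts}\le\frac{18\sqrt2\,t}{\sqrt n}\le0.98\,\frac{a(n)}{\sqrt n}. \tag{2.5}$$

A pair $(v,w)$ takes $3\log s+t\le n$ bits to write, and we pad it with zeros to length $n$. For $F:\{0,1\}^n\to\{0,1\}^n$, let $g_F(v,w)=1$ exactly when the first $\log s$ bits of $F(v,w)$ are all zero. With $F_\kappa$ as in Proposition 1.2, let $\mathcal C$ consist of the functions $f_{\Gamma,g_{F_\kappa}}$, indexed by $(\Gamma,\kappa)$. By Lemma 2.1(b), they have monotone circuits whose size is bounded by a fixed polynomial in $n$.

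Given a learner $L$, define a distinguisher $D$ with oracle $F$ as follows.

1. Sample $\Gamma$.
2. Run $L$ with target $f_{\Gamma,g_F}$, answering its queries by Lemma 2.1(a), to obtain $h$.
3. Sample a uniform $x$, and output 1 exactly when $h(x)=f_{\Gamma,g_F}(x)$.

This takes polynomial time. When $F=F_\kappa$ for a uniform key, the probability that $D$ outputs 1 is exactly the accuracy of $L$ on $\mathcal C$.

When $F$ is uniformly random, $g_F$ has the distribution required by Lemma 2.3, and step 2 is an algorithm $A$ as in that lemma with $q=\mathrm{poly}(n)$. Since $t=\omega(\log n)$, we have $qs/2^t=n^{-\omega(1)}$. By Lemma 2.3, inequality (2.5), and Proposition 1.2, the accuracy of $L$ on $\mathcal C$ is at most

$$\frac12+0.98\,\frac{a(n)}{\sqrt n}+n^{-\omega(1)},$$

which is less than $1/2+a(n)/\sqrt n$ for all sufficiently large $n$. $\square$

## 3 Discussion and future work

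Theorem 2.4 matches the information-theoretic bound of [2] with polynomial-size circuits, as asked in [5, Section 5]. By the algorithm of [14], its conclusion fails when $a(n)$ is a sufficiently small constant multiple of $\log n$. The improved accuracy bound comes from the graph construction. The removal of the sub-exponential assumption of [5, Theorem 2.9] comes simply from using an $n$-bit key even when the inputs to $g$ are short.

Dachman-Soled et al. also prove separate results for circuits of small depth, assuming that factoring Blum integers is hard [5, Theorems 3.2 and 3.5]. We have not reproved these. Our circuits compute reachability across $\omega(\log n)$ layers, so as written they have super-logarithmic depth. It would be interesting to find an equally short argument for monotone $\mathsf{NC}^1$.

Finally, our pool of terms differs from that of [2], which contains every monotone term of a given length. We do not settle the further question from [5] of whether that exact distribution has an efficient pseudorandom implementation.
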